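# Online Reinforcement Learning with Persistently Corrupted Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning with arbitrarily many states, where the transitions in every episode are an arbitrary corruption of a linear model, of size $\zeta$ in total variation. Known regret bounds for this problem contain a term proportional to $\zeta T$. We show that this term can be removed when the benchmark is the best policy in a given finite class.

For every $\zeta<1/2$ we obtain regret $T^{1-\Omega(1/\kappa)}$, where $\kappa=\max\{1,\ln A/\ln\frac1{2\zeta}\}$ and $A$ is the number of actions. The bound is polynomial in the dimension, the horizon and the log-size of the class. Costs may be adversarial and the corruption may drift. The threshold $1/2$ is exact, and the order $1/\kappa$ in the exponent is optimal. The algorithm applies the pseudo-disturbance idea from model-free control to occupancy measures.

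## 1 Introduction

Reinforcement learning in large state spaces relies on structure, such as dynamics that are linear in $d$ known features. This structure is rarely exact. If each transition is off by $\zeta$, the regret bound of Jin et al. (2020) over $T$ episodes of length $H$ acquires a term $\tilde O(\zeta dH^2T)$. Corruption-robust methods pay the total corruption, which is again proportional to $\zeta T$ (Wei et al., 2022). Either way, the guarantee has an error floor that more data does not lower.

Against the unrestricted optimal policy a floor is to be expected, because that policy can exploit the corruption at states the learner has never seen. Against a policy class $\Pi$, the answer is less clear. One-step problems need no model at all. Without a model, however, long-horizon problems need exponentially many episodes. Does a permanently inaccurate model suffice to compete with $\Pi$ to arbitrary accuracy?

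We show that it does, for every non-vacuous level of inaccuracy.

### 1.1 Our Contributions

- We prove **sublinear regret with no $\zeta T$ term** for every $\zeta<1/2$ (Theorem 5). We need no resets, reachability, mixing or gap assumption.
- We prove a **lower bound** (Theorem 6). At $\zeta=1/2$ the problem is exponentially hard. Below it, the exponent must degrade with $\kappa$ as ours does, up to an absolute constant.
- We show that **weak models can be boosted**. Any finite function class that approximates all Bellman backups within some $\zeta<1/2$ supports arbitrarily accurate evaluation of every policy in $\Pi$ (Theorem 7). Error $1/2$ is achieved by a constant function.

These results are statistical. The algorithm uses exhaustive search, and we do not optimize the absolute constant in the exponent.

### 1.2 Pseudo-Disturbances for Occupancy Measures

Ghai et al. (2023) observed that a controller does not need the true disturbance. The Bellman residual of a vector of auxiliary value functions is an unknown linear image of it, and this *pseudo-disturbance* can take its place. They combine it with exploration in action space over a short window, which removes the state dimension from their bounds.

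We use both ideas in the space of measures, where any MDP under a fixed policy is a linear system. We represent the occupancy measures of a policy by reweighting exploratory trajectories. The amount by which these measures violate the dynamics is an unobservable disturbance. Its image under a vector value function can be estimated using a short window of random actions. The analysis has three parts.

1. If the pseudo-disturbance is small, the true disturbance dies out.
2. If the exploratory data cover a policy, some simple weights make its disturbance small.
3. A policy that admits no such weights is therefore uncovered. Adding it to the exploration list makes progress, which can happen only a bounded number of times.

### 1.3 Related Work

**Corrupted and misspecified transitions.** Wei et al. (2022) obtain regret $\tilde O(\sqrt T+C)$ in linear MDPs with total corruption $C$. For tabular MDPs, Jin et al. (2023) obtain this form with adversarial costs and with regret measured on the corrupted sequence, as we do. Schlisselberg et al. (2026) study partially adversarial transitions. Liu et al. (2026) efficiently obtain $\sqrt T$ regret with adversarial losses when the MDP is exactly linear.

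Du et al. (2020) show that misspecification can be amplified. Amortila et al. (2024) prevent amplification under coverage conditions, leaving an error linear in the misspecification. Zhang et al. (2024) avoid a floor when the misspecification is small relative to the action gap. These methods have better statistical terms than ours and are preferable when $\zeta T$ is negligible.

**Agnostic policy learning.** Without information about the dynamics, competing with a policy class can require exponentially many episodes (Krishnamurthy et al., 2016; Jia et al., 2023). Sekhari et al. (2021) extrapolate from short windows in low-rank MDPs with no known features, at a cost exponential in the rank.

The closest precedent for our rate is Hu and Wager (2023). They use windowed importance weights in uniformly mixing processes and obtain a similar tradeoff between overlap and mixing. Uniform mixing corresponds to $d=1$ here. Our processes need not mix.

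**Tools.** Lemma 3 uses the hockey-stick proof of divergence contraction (Cohen et al., 1993; Polyanskiy and Wu, 2016) and a simulation argument in the style of Trevisan et al. (2009). Lemma 4 uses coverability (Xie et al., 2023). Our use of short windows is related to belief contraction (Golowich et al., 2022).

### 1.4 Paper Outline

Section 2 gives the setting and Section 3 develops the signal. Section 4 states the algorithm and main theorem, and Section 5 the lower bound. Parameters are listed in Appendix A, and proofs are in Appendices B–D.

## 2 Setting and Preliminaries

The state space is countable and is divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. There are $A\ge2$ actions. We write $x=(s,a)$, and $\mathcal X_h$ for the pairs in layer $h$.

An oblivious adversary fixes transition kernels $P_1,\dots,P_T$ and arbitrary costs $c_t(x)\in[0,1]$. The learner sees only its own trajectories and the costs along them. Let $J_t(\pi)$ be the expected total cost of $\pi$ in episode $t$. For a finite class $\Pi$ of possibly randomized Markov policies, define
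$$\mathrm{Regret}=\mathbb E\Big[\sum_{t=1}^T\sum_{h=1}^Hc_t(x_{t,h})\Big]-\min_{\pi\in\Pi}\sum_{t=1}^TJ_t(\pi).$$
The learner knows a bound $V$ on the drift $\sum_{t<T}\sup_x\mathrm{TV}\big(P_{t+1}(\cdot|x),P_t(\cdot|x)\big)$. Ordinary misspecification is the case $V=0$.

Given known features $\phi(x)\in\mathbb R^d$, we call $P$ a **$\zeta$-corrupted linear kernel** if some transition kernel $P^0(s'|x)=\langle\phi(x),\theta(s')\rangle$ satisfies $\mathrm{TV}(P(\cdot|x),P^0(\cdot|x))\le\zeta$ for all $x$. The map $\theta$ is unknown and may depend on the episode.

We use only the following property. A finite function class $\mathcal F$ is a **$\zeta$-weak model** of $P$ if, for every $h<H$ and $f:\mathcal S_{h+1}\to[0,1]$, some $u\in\mathcal F$ satisfies $|Pf-u|\le\zeta$ on $\mathcal X_h$. For $\zeta<1/2$, set
$$\kappa=\max\Big\{1,\frac{\ln A}{\ln(1/(2\zeta))}\Big\},\qquad \rho=A^{-1/\kappa}=\max\{2\zeta,1/A\}.$$

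**Lemma 1.** *There is a single class $\mathcal F$, with $\ln|\mathcal F|=O(d\ln(A\kappa)+\ln H)$, that is a $(\sqrt\rho/2)$-weak model of every $\zeta$-corrupted linear kernel. Passing to this level replaces $\kappa$ by $2\kappa$.*

If $\phi$ is only known to lie in a finite class $\Phi$, taking a union adds $\ln|\Phi|$ to this bound.

For a signed measure $D$, write $Df=\sum_xD(x)f(x)$ and $\|D\|=\sum_x|D(x)|$. Let $P^\pi$ be the kernel from $\mathcal X_h$ to $\mathcal X_{h+1}$ that applies $P$ and then $\pi$. Let $\mu_h^\pi$ and $\eta_h^\pi$ be the laws of $x_h$ and $s_h$ under $\pi$.

## 3 Pseudo-Disturbance Signals and Weights

Fix a kernel $P$ with a $\zeta$-weak model $\mathcal F$. Let the class $\mathcal L$ of **auxiliary costs** consist of the constant $1$ and the functions $u-\zeta$ clipped to $[0,1]$, for $u\in\mathcal F$. For every $f:\mathcal S_{h+1}\to[0,1]$, some $\ell\in\mathcal L$ then satisfies
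$$0\le\ell\le Pf\le\ell+\rho\quad\text{on }\mathcal X_h.\tag{1}$$
Write $\|D\|_{\mathcal L}=\max_{\ell\in\mathcal L}|D\ell|$. The window length $k$, the tolerance $\tau$ and the other parameters below are set in Appendix A.

### 3.1 The Signal: Vector Value Functions

Let $\nu_1,\dots,\nu_H$ be candidates for $\mu_1^\pi,\dots,\mu_H^\pi$. Their disturbances $\mathbf w_h$ are defined by
$$\nu_{h+1}=\nu_hP^\pi+\mathbf w_h.$$
Let $\mathbf Q_h^\pi(x)$ be the vector with coordinates $\mathbb E^\pi[\ell(x_j)\mid x_h=x]$, for $\ell\in\mathcal L$ and $h\le j\le\min\{h+k-1,H\}$. The pseudo-disturbance is
$$\boxed{\hat{\mathbf w}_h=\nu_{h+1}\mathbf Q_{h+1}^\pi-\nu_hP^\pi\mathbf Q_{h+1}^\pi.}$$
It is an unknown linear image of $\mathbf w_h$. This map need not be invertible, but the part of $\mathbf w_h$ that it misses decays.

**Lemma 2.** *If $h+1+k\le H$, then*
$$\|\mathbf w_h(P^\pi)^k\|\le\rho^k\|\mathbf w_h\|+\frac{3\|\hat{\mathbf w}_h\|_\infty}{1-\rho}.$$

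### 3.2 The Weights: Finite-Memory Corrections

Let $\Psi$ be a list of policies and put $h^-=\max\{1,h-k\}$. **Probe $h$** draws a policy uniformly from $\Psi$, follows it until it reaches layer $h^-$, and acts uniformly at random from that layer on. The importance weight of $\pi$ through layer $j$ is
$$I_{h,j}^\pi=\prod_{i=h^-}^{j}A\,\pi(a_i|s_i).$$

Call a function **$\Lambda$-simple** if it has the form
$$x\mapsto\frac1R\sum_{i=1}^R g_i\big(\lfloor z_i(x)/\alpha\rfloor\big),$$
where each $z_i$ is an average of $m$ elements of $\mathcal L\cup-\mathcal L$ and each table $g_i$ takes values in $[0,\Lambda]$.

The weight class $\Omega_h$ consists of the trajectory functions obtained by starting from $\omega=1$ and applying
$$\boxed{\omega\leftarrow p_i(x_i)\,\omega+q_i(x_i),\qquad i=h^-,\dots,h-1,}$$
where each $p_i$ is $3$-simple and each $q_i$ is $B$-simple.

A weight $\omega_h\in\Omega_h$ defines a nonnegative measure $\nu_h$ by $\nu_hf=\mathbb E_{\text{probe }h}[\omega_hI_{h,h}^\pi f(x_h)]$. By the Markov property,
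$$\nu_h(P^\pi)^{j-h}f=\mathbb E_{\text{probe }h}\big[\omega_hI_{h,j}^\pi f(x_j)\big]\qquad(j\ge h).\tag{2}$$
Each coordinate of $\hat{\mathbf w}_h$ is thus a difference of two observable expectations. Note that $\nu_1=\mu_1^\pi$ always holds.

One suitable correction, followed by one transition, contracts relative entropy.

**Lemma 3.** *Let $\mu,\nu,\sigma$ be probability measures on $\mathcal X_h$, with $h<H$, $\mu\le B\sigma$ and $\mathrm{KL}(\mu\|\nu)<\infty$. There are a $3$-simple $p$ and a $B$-simple $q$ such that $\nu'=p\nu+q\sigma$ is a probability measure and*
$$\mathrm{KL}(\mu P^\pi\,\|\,\nu'P^\pi)\le\rho\,\mathrm{KL}(\mu\|\nu)+10\sqrt{B\alpha}.$$

A correction can double the total variation error, whereas it can be chosen to leave relative entropy essentially no larger. This is why we reach every $\zeta<1/2$.

### 3.3 The Roll-ins: Covering a Policy Class

Say that $\Psi$ **covers** $\pi$ if $\big\|(\eta_h^\pi-\max_{\pi'\in\Psi}\eta_h^{\pi'})_+\big\|\le\tau$ for all $h$.

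**Lemma 4.** *If a list starts with one policy and grows only by appending policies that it does not cover, its length never exceeds $K$.*

## 4 Meta Algorithm and Main Theorem

Given $\pi$ and weights $\omega_{1:H}$, let $\hat E_{h,j}(\ell)$ be the average of $\omega_hI_{h,j}^\pi\ell(x_j)$ over $n$ runs of probe $h$. The weights are a **certificate** for $\pi$ if the empirical pseudo-disturbances are small:
$$|\hat E_{h+1,j}(\ell)-\hat E_{h,j}(\ell)|\le10\tau\quad\text{for all }\ell\in\mathcal L,\ \ h<j\le\min\{h+k,H\}.\tag{3}$$

**Algorithm 1** (restarted every $L$ episodes)

1. Initialize $\Psi$ with any policy of $\Pi$.
2. Repeat at most $K$ times:
   - Run each of the $H$ probes $n$ fresh times.
   - If every $\pi\in\Pi$ has a certificate $\omega^\pi_{1:H}$, go to step 3.
   - Otherwise, append to $\Psi$ a policy that has none.

   If all $K$ rounds fail, set every weight to $1$.
3. Run Hedge over $\Pi$ for the remaining episodes.
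   - With probability $1-\varepsilon$, play a policy drawn from Hedge and feed Hedge zero losses.
   - Otherwise, draw $j$ uniformly from $\{1,\dots,H\}$ and run probe $h=\max\{1,j-k\}$. Feed Hedge the losses $\hat J(\pi)/\varepsilon$, where
$$\hat J(\pi)=H\,\omega_h^\pi\,I_{h,j}^\pi\,c_t(x_j).\tag{4}$$

**Theorem 5** (Informal; see Theorem 8). *Let $\zeta<1/2$, and let every $P_t$ be a $\zeta$-corrupted linear kernel. Up to a factor depending only on $\kappa$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le\mathrm{poly}(d,A,H,\ln|\Pi|)\cdot T\Big(\frac{1+V}{T}\Big)^{\Omega(1/\kappa)}.$$

Regret is therefore sublinear whenever $V=o(T)$, although the total corruption may be linear in $T$. If the MDP is fixed and $\Pi$ contains one of its optimal policies, the learner's average cost converges to the true optimum.

The class benchmark also recovers the usual type of guarantee. Suppose the MDP is fixed and its cost $c$ is known. Add to $\Pi$ the at most $|\mathcal F|^H$ policies that are greedy at each layer for $c+Hu$ with some $u\in\mathcal F$, and for $c$ at the last layer. For a $\zeta$-weak model, one such choice approximates the optimal $Q$-function within $H\zeta$. Its policy is within $2H^2\zeta$ of the unrestricted optimum.

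## 5 Lower Bound

**Theorem 6.** *Let $A\ge2$, $T\ge1$ and $0<\zeta\le1/2$, and put $\kappa_0=\ln A/\ln(1/(2\zeta))\in(0,\infty]$. There are a state space with $H\le\log_2T+3$ and a class $\Pi$ of size $A^{H-1}$ with the following property. For every learner, some fixed $\zeta$-corrupted linear kernel with $d=1$ and some fixed cost give*
$$\mathrm{Regret}\ge\frac{\zeta}{13}\,T^{1-1/(2+\kappa_0)}.$$

So no bound of the form $\mathrm{poly}(d,A,H,\ln|\Pi|)\sqrt T$ holds at any fixed $\zeta>0$. At $\zeta=1/2$, regret stays linear for exponentially many episodes.

A restriction on drift is also necessary in our model. Tabular kernels are exactly linear, and arbitrary sequences of them force regret $\Omega(\min\{T,\sqrt{2^HT}\})$ (Tian et al., 2021).

## 6 Conclusion

Against a policy class, persistent corruption below $1/2$ slows learning but creates no error floor. An inaccurate model is enough because it only has to supply auxiliary costs that detect lasting errors. The exact exponent, and whether an oracle-efficient algorithm exists, remain open.

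## Appendix A. Notation and Parameters

Given $\varepsilon,\delta\in(0,1]$, define the following in order.

| Symbol | Value | Role |
|---|---|---|
| $N$ | $\lceil\log_2(2\lvert\mathcal F\rvert+2)\rceil$ | model complexity |
| $\tau$ | $(1-\rho)\varepsilon/(40H^2)$ | tolerance |
| $r$ | $\lceil2\ln(2/\tau)/\ln(1/\rho)\rceil$ | covering depth |
| $M$ | $2N/(\sqrt\rho-\rho)$ | domination factor |
| $K$ | $1+\lceil2HMNA^r/\tau\rceil$ | bound on the list length |
| $B$ | $2K$ | density bound |
| $k$ | $\lceil\ln(\tau^{-2}\ln B)/\ln(1/\rho)\rceil$ | window length |
| $\alpha$ | $\tau^4/(100k^2B)$ | resolution |
| $R,\ m$ | $\lceil2N/\alpha^2\rceil,\ \lceil9B^2/\alpha^2\rceil$ | size of simple functions |
| $G$ | $B3^kA^{2k+1}$ | weight bound |
| $Y$ | $2kR\big(mN+(2/\alpha+2)\ln(1+4BG^2/\tau)\big)$ | entropy of the weights |
| $n$ | $\lceil2G^2\tau^{-2}(Y+N+\ln(2KH^2\lvert\Pi\rvert/\delta))\rceil$ | runs per probe |
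| $L$ | $\lceil\max\{KHn/\varepsilon,\ G^2\varepsilon^{-4}\ln(2\lvert\Pi\rvert)\}\rceil$ | block length |

Throughout, $C\ge1$ denotes an absolute constant and $C_\kappa\ge1$ a constant depending only on $\kappa$. Both may change between occurrences. Call a quantity *moderate* if it is at most $C_\kappa(AN)^C(H/\varepsilon)^{C\kappa}$. A product of a fixed number of moderate quantities is moderate.

Since $1-2^{-y}\ge y/2$ on $[0,1]$ and $1/A\le\rho\le2^{-1/\kappa}$,
$$1-\rho\ge\frac1{2\kappa},\qquad\sqrt\rho-\rho\ge\frac1{4\kappa\sqrt A}.\tag{5}$$
Hence $\tau^{-\kappa}$ and $M$ are moderate. So are $A^r\le A(2/\tau)^{2\kappa}$, $K$ and $B$. Next,
$$A^k\le A(\tau^{-2}\ln B)^\kappa\le C_\kappa A\tau^{-2\kappa}B$$
is moderate. As $k\le3^k\le A^{2k}$, so are $1/\alpha$, $R$, $m$, $G$ and $Y$. Therefore
$$KHn\le L\le C_\kappa(AN)^C(H/\varepsilon)^{C\kappa}\ln(2|\Pi|/\delta).\tag{6}$$

We use the standard guarantee for Hedge. Over at most $t$ rounds with $e$ experts and payoffs in an interval of length $b$, its regret is at most $b\sqrt{t\ln(e)/2}$ on every sequence.

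## Appendix B. Pseudo-Disturbance Proofs

### B.1 Proof of Lemma 1

On $\mathcal X_h$, each $P^0f$ lies in the sup-norm unit ball of the span of the coordinates of $\phi$. For $\beta\le1$, this ball has a $\beta$-net of size at most $(3/\beta)^d$.

Take $\beta=(\sqrt\rho-\rho)/2$, and let $\mathcal F$ be the union of these nets over layers, extended by zero. Since $|Pf-P^0f|\le\zeta\le\rho/2$, the total error is at most $\sqrt\rho/2$. The size bound follows from (5). Finally, $\ln A/\ln(1/\sqrt\rho)=2\kappa$. ∎

### B.2 Proof of Lemma 2

Let $D$ be a signed measure on a layer, and let $f$ take values in $[0,1]$. By (1),
$$P(2f-1)=2\ell-(1-\rho)+e\quad\text{for some function }e\text{ with }|e|\le\rho.$$
Since $1\in\mathcal L$, this gives $DP(2f-1)\le3\|D\|_{\mathcal L}+\rho\|D\|$. Maximizing over $f$,
$$\|DP^\pi\|=\|DP\|\le\rho\|D\|+3\|D\|_{\mathcal L}.$$
Apply this to $D=\mathbf w_h(P^\pi)^i$ for $i=0,\dots,k-1$. Each of these measures has $\|D\|_{\mathcal L}\le\|\hat{\mathbf w}_h\|_\infty$. Summing the geometric series proves the claim. ∎

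### B.3 Proof of Lemma 3

*Step 1: matching one statistic.* Given a function $z$ with values in $[-1,1]$, partition $\mathcal X_h$ into the level sets $U$ of $\lfloor z/\alpha\rfloor$. On each cell put
$$p_z=\min\Big\{3,\frac{\mu(U)}{\nu(U)}\Big\},\qquad q_z=\frac{\mu(U)-p_z\nu(U)}{\sigma(U)}\in[0,B].$$
We take $p_z=3$ if $\nu(U)=0$, and $q_z=0$ if $\sigma(U)=0$.

The measure $\nu_z=p_z\nu+q_z\sigma$ gives every cell the same mass as $\mu$. It is therefore a probability measure, and $(\mu-\nu_z)z\le\alpha$.

On cells with $\mu(U)>0$ we have $\ln p_z\ge1-\nu(U)/\mu(U)$. Since $\nu_z\ge p_z\nu$,
$$\mathrm{KL}(\mu\|\nu_z)\le\mathrm{KL}(\mu\|\nu)-\sum_{U:\mu(U)>0}\big(\mu(U)-\nu(U)\big)\le\mathrm{KL}(\mu\|\nu).\tag{7}$$

*Step 2: matching all auxiliary costs.* Run Hedge for $R$ rounds over $\mathcal L\cup-\mathcal L$, which has at most $2^N$ elements. In round $i$, let $\bar z_i$ be the mean of its distribution.

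An average $z$ of $m$ independent draws from that distribution satisfies $\mathbb E|z(x)-\bar z_i(x)|\le m^{-1/2}$ for each $x$. Since $B\ge3$, some realization $z_i$ satisfies
$$(3\nu+2B\sigma)|z_i-\bar z_i|\le3B/\sqrt m\le\alpha.$$
Give each expert $\ell$ the gain $(\mu-\nu_{z_i})\ell\in[-1,1]$. Because $\mu+\nu_{z_i}\le3\nu+2B\sigma$, Hedge's own gain is $(\mu-\nu_{z_i})\bar z_i\le2\alpha$. Its regret is at most $\sqrt{2RN}\le\alpha R$. Hence $\bar\nu=\frac1R\sum_i\nu_{z_i}$ satisfies $\|\mu-\bar\nu\|_{\mathcal L}\le3\alpha$.

Set $\nu'=(1-\alpha)\bar\nu+\alpha\sigma$. Absorbing the mixture into the tables shows that $\nu'=p\nu+q\sigma$, with $p$ $3$-simple and $q$ $B$-simple. By (7), convexity of KL, and $-\ln(1-\alpha)\le2\alpha$,
$$\|\mu-\nu'\|_{\mathcal L}\le4\alpha,\qquad\mu\le\frac B\alpha\nu',\qquad\mathrm{KL}(\mu\|\nu')\le\mathrm{KL}(\mu\|\nu)+2\alpha.\tag{8}$$

*Step 3: contraction.* Fix $\gamma\ge1$. Let $f$ be the indicator of $\{\mu P>\gamma\nu'P\}$, and take $\ell$ from (1). Using $\ell\ge0$ and $0\le Pf-\ell\le\rho$,
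$$\begin{aligned}\|(\mu P-\gamma\nu'P)_+\|&=(\mu-\gamma\nu')\ell+(\mu-\gamma\nu')(Pf-\ell)\\&\le4\alpha+\rho\|(\mu-\gamma\nu')_+\|.\end{aligned}\tag{9}$$
The same bound holds with $\mu$ and $\nu'$ exchanged.

For $y,y'\ge0$, direct integration gives
$$y\ln\frac y{y'}-y+y'=\int_1^\infty\Big(\frac{(y-\gamma y')_+}{\gamma}+\frac{(y'-\gamma y)_+}{\gamma^2}\Big)d\gamma.$$
Sum this identity over states for the pair $(\mu P,\nu'P)$ and insert (9). By (8), the first term of the integrand vanishes for $\gamma\ge B/\alpha$. Therefore
$$\mathrm{KL}(\mu P\|\nu'P)\le\rho\,\mathrm{KL}(\mu\|\nu')+4\alpha\big(1+\ln(B/\alpha)\big).$$
Now use (8) and $1+\ln y\le2\sqrt y$. Appending an action drawn from $\pi$ to both measures leaves KL unchanged. ∎

### B.4 Proof of Lemma 4

*Step 1: one-step domination.* We claim that for each $h<H$ there is a measure $\psi_{h+1}$ on $\mathcal S_{h+1}$, of mass at most $MN$, such that
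$$E(\cdot|x):=\big(P(\cdot|x)-\psi_{h+1}\big)_+$$
has mass at most $\sqrt\rho$ for all $x\in\mathcal X_h$.

Choose pairs $y_1,y_2,\ldots\in\mathcal X_h$ for as long as possible so that $\big(P(\cdot|y_i)-M\sum_{j<i}P(\cdot|y_j)\big)_+$ has mass above $\sqrt\rho$. Let $U_i$ be the support of this measure. Then
$$P(U_i|y_i)>\sqrt\rho,\qquad P(U_l|y_i)\le1/M\quad\text{for }l>i.$$

Suppose $N$ pairs are chosen. For $b\in\{0,1\}^N$, let $f_b(s)=b_i$ for the largest $i\le N$ with $s\in U_i$, and let $f_b(s)=0$ if there is none. Suppose $b$ and $b'$ first differ at $i$, with $b_i=1$. Then $f_b-f_{b'}=\mathbf 1_{U_i}$ outside $\bigcup_{l>i}U_l$, so
$$Pf_b(y_i)-Pf_{b'}(y_i)>\sqrt\rho-2N/M=\rho.$$
No two of these functions can share an $\ell$ in (1). This contradicts $|\mathcal L|<2^N$. The process therefore stops earlier, and $\psi_{h+1}=M\sum_iP(\cdot|y_i)$ proves the claim.

*Step 2: a common envelope.* Let $\psi_1$ be the point mass at $s_1$, and let $E_\pi(s'|s)=\sum_a\pi(a|s)E(s'|s,a)$. Then $\eta_{h+1}^\pi\le\psi_{h+1}+\eta_h^\pi E_\pi$. Unrolling gives
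$$\eta_h^\pi\le\sum_{j=0}^{r-1}\psi_{h-j}E_\pi^j+\eta_{h-r}^\pi E_\pi^r,$$
where terms with a layer index below $1$ are omitted.

The last term has mass at most $\rho^{r/2}\le\tau/2$. In the sum, replace every $\pi(a|s)$ by $1$. The result is a measure $\bar\eta_h$ that does not depend on $\pi$, has mass at most $MNA^r$, and satisfies $\|(\eta_h^\pi-\bar\eta_h)_+\|\le\tau/2$ for every $\pi$.

*Step 3: counting.* Write $e_h=\max_{\pi'\in\Psi}\eta_h^{\pi'}$. The potential $\sum_h\|\min\{\bar\eta_h,e_h\}\|$ is at most $HMNA^r$, and none of its terms ever decreases. Appending a policy $\pi$ that is uncovered at layer $h$ raises it by at least
$$\|(\eta_h^\pi-e_h)_+\|-\|(\eta_h^\pi-\bar\eta_h)_+\|>\tau/2.$$
So at most $K-1$ policies are appended. ∎

## Appendix C. Main Result

### C.1 Statements

**Theorem 7.** *Let the kernel be fixed, with a $\zeta$-weak model $\mathcal F$ and $\zeta<1/2$. Step 2 of Algorithm 1 ignores costs and uses at most*
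$$C_\kappa(AN)^C(H/\varepsilon)^{C\kappa}\ln(2|\Pi|/\delta)$$
*episodes. With probability at least $1-\delta$, its output has the following property. For every $\pi\in\Pi$ and every cost function with values in $[0,1]$, the one-episode estimate (4) satisfies*
$$0\le\hat J(\pi)\le HG,\qquad|\mathbb E\hat J(\pi)-J(\pi)|\le\varepsilon.$$

For a fixed cost, Hoeffding's inequality shows that $O(H^2G^2\varepsilon^{-2}\ln(2|\Pi|/\delta))$ further probes evaluate all of $\Pi$ within $2\varepsilon$, with total failure probability at most $2\delta$. The overall sample size has the same form as above.

**Theorem 8.** *Let $\mathcal F$ be a $\zeta$-weak model of every $P_t$, with $\zeta<1/2$, and let the drift be at most $V$. For a suitable $\varepsilon=\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}\le C_\kappa H^2\,T\left(\frac{\big(AN\ln(2|\Pi|)\big)^C(1+V)}{T}\right)^{1/(C\kappa)}.$$

Theorem 5 follows from Theorem 8 and Lemma 1.

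### C.2 Proof of Theorem 7

The episode count is (6). The recursion defining the weights gives $0\le\omega_h\le B3^k$. For $j\le h+k$, the weight $I_{h,j}^\pi$ has at most $2k+1$ factors. Hence $0\le\omega_hI_{h,j}^\pi\le G$, which gives the range of $\hat J$.

We use three claims, proved in Section C.4.

**Lemma 9.** *With probability at least $1-\delta$, in every round of step 2, every $\hat E_{h,j}(\ell)$ is within $\tau$ of its mean (2). This holds simultaneously for all $\pi\in\Pi$, $\omega_h\in\Omega_h$, $\ell\in\mathcal L$ and $h\le j\le\min\{h+k,H\}$.*

**Lemma 10.** *If $|\Psi|\le K$ and $\Psi$ covers $\pi$, there are weights $\omega_h\in\Omega_h$ with $\|\nu_h-\mu_h^\pi\|\le4\tau$ for all $h$.*

**Lemma 11.** *Suppose weights satisfy $\|\hat{\mathbf w}_i\|_\infty\le12\tau$ for all $i<H$. Then for every $j$, with $h=\max\{1,j-k\}$,*
$$\|\nu_h(P^\pi)^{j-h}-\mu_j^\pi\|\le\varepsilon/H.$$

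Work on the event of Lemma 9. If $\pi$ is covered, the weights of Lemma 10 satisfy $\|\hat{\mathbf w}_h\|_\infty\le\|\mathbf w_h\|\le8\tau$, so they pass the test (3). Only uncovered policies are therefore appended. By Lemma 4, some round finds certificates for all of $\Pi$.

Every certificate has $\|\hat{\mathbf w}_h\|_\infty\le12\tau$, whether or not its policy is covered. By (2), with $h(j)=\max\{1,j-k\}$,
$$\mathbb E\hat J(\pi)=\sum_{j=1}^H\nu_{h(j)}(P^\pi)^{j-h(j)}c.$$
Lemma 11 places this within $\varepsilon$ of $\sum_j\mu_j^\pi c=J(\pi)$. ∎

### C.3 Proof of Theorem 8

Fix a comparator in $\Pi$ and a complete block of $L$ episodes. First suppose that the kernel is frozen at its value in the block's first episode. The expected regret in the block is at most the sum of five terms.

- Step 2 costs at most $H\cdot KHn\le\varepsilon HL$.
- The failure event of Theorem 7 costs at most $\delta HL=\varepsilon HL$.
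- The probes in step 3 cost at most $\varepsilon HL$.
- The losses fed to Hedge have conditional means within $\varepsilon$ of the true policy costs. This bias contributes at most $2\varepsilon L$.
- Hedge contributes at most $(HG/\varepsilon)\sqrt{L\ln|\Pi|}\le\varepsilon HL$.

The total is at most $6\varepsilon HL$.

Now let $V_b$ be the drift inside the block. The real and frozen interactions can be coupled so that they differ with probability at most $HLV_b$. A block's total cost lies in $[0,HL]$. So the expected costs of the learner and of the comparator each change by at most $H^2L^2V_b$. Charging $HL$ for a final incomplete block,
$$\mathrm{Regret}\le6\varepsilon HT+2H^2L^2(1+V).$$

Put $y=\varepsilon/H$. By (6) with $\delta=\varepsilon$, we have $L^2(1+V)/T\le Zy^{-C\kappa}$, where
$$Z=C_\kappa(AN)^C\ln^2(2|\Pi|)(1+V)/T.$$
Choosing $y=Z^{1/(C\kappa+1)}$ gives regret at most $8H^2Ty$. If this choice would make $\varepsilon>1$, the same bound holds because regret is always at most $HT$. Adjusting constants gives the statement. ∎

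### C.4 Proof of Supporting Claims

**Proof of Lemma 9.** Round every table entry down to a multiple of $\beta=\tau/(4G^2)$. A weight involves at most $2k$ simple functions. Each has $R$ tables with at most $2/\alpha+2$ relevant entries, and $Rm$ choices from $\mathcal L\cup-\mathcal L$. So there are at most $e^Y$ rounded weights.

Rounding changes each $p_i$ and $q_i$ by at most $\beta$. The error $\Delta_i$ in the weight obeys $\Delta_{i+1}\le3\Delta_i+\beta(B3^k+1)$, so it ends at most $\beta B9^k$. Each summand of $\hat E_{h,j}(\ell)$, and hence also its mean, changes by at most $\beta G^2=\tau/4$.

Conditionally on earlier rounds, the $n$ summands are i.i.d. in $[0,G]$. By Hoeffding's inequality, their average deviates by more than $\tau/2$ with probability at most $2\exp(-n\tau^2/(2G^2))$. Take a union bound over the at most $KH^2|\Pi|2^Ne^Y$ choices of round, layers, policy, auxiliary cost and rounded weight. The choice of $n$ makes the total at most $\delta$. ∎

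**Proof of Lemma 10.** If $h^-=1$, the weight $\omega_h=1$ gives $\nu_h=\mu_h^\pi$. So assume $h^-=h-k>1$.

For $i\ge h^-$, let $\sigma_i$ be the law of $x_i$ when a uniform member of $\Psi$ is followed to layer $h^-$ and $\pi$ is used from there on.

Normalize the measure $\min\{\eta_{h^-}^\pi,\max_{\pi'\in\Psi}\eta_{h^-}^{\pi'}\}$, whose mass is at least $1-\tau\ge1/2$. Let $\tilde\mu_i$ be the law of $x_i$ when $\pi$ starts from this distribution. At $i=h^-$,
$$\tilde\mu_i\le2K\sigma_i=B\sigma_i,\qquad\|\tilde\mu_i-\mu_i^\pi\|\le2\tau.$$
Both inequalities persist at later layers, because all three measures evolve by $P^\pi$.

Set $\lambda_{h^-}=\sigma_{h^-}$, so that $\mathrm{KL}(\tilde\mu_{h^-}\|\lambda_{h^-})\le\ln B$. For $i=h^-,\dots,h-1$, apply Lemma 3 to $(\tilde\mu_i,\lambda_i,\sigma_i)$ to obtain $p_i$ and $q_i$, and put
$$\lambda_{i+1}=(p_i\lambda_i+q_i\sigma_i)P^\pi.$$
By the Markov property and induction on $i$, the weight built from these functions has $\nu_h=\lambda_h$. After the $k$ steps,
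$$\mathrm{KL}(\tilde\mu_h\|\nu_h)\le\rho^k\ln B+10k\sqrt{B\alpha}\le2\tau^2.$$
Pinsker's inequality gives $\|\tilde\mu_h-\nu_h\|\le2\tau$, and the triangle inequality finishes the proof. ∎

**Proof of Lemma 11.** Since $1\in\mathcal L$, the masses of $\nu_i$ and $\nu_{i+1}$ differ by at most $12\tau$. These measures are nonnegative, so $\|\nu_i\|\le1+12H\tau\le2$ and $\|\mathbf w_i\|\le4$. Because $\nu_1=\mu_1^\pi$,
$$\nu_h(P^\pi)^{j-h}-\mu_j^\pi=\sum_{i=1}^{h-1}\mathbf w_i(P^\pi)^{j-i-1}.$$
If the sum is nonempty, then $h=j-k$ and every exponent is at least $k$. Markov kernels do not increase $\|\cdot\|$. By Lemma 2 and $\rho^k\le\tau$, each term has norm at most
$$4\rho^k+\frac{36\tau}{1-\rho}\le\frac{40\tau}{1-\rho}=\frac{\varepsilon}{H^2}.$$
There are fewer than $H$ terms. ∎

## Appendix D. Proof of Theorem 6

We use a noisy version of the hidden combination lock (Krishnamurthy et al., 2016; Sekhari et al., 2021). In this appendix $\rho=2\zeta$, and $k$ is the smallest positive integer with $(A/\rho^2)^k\ge2T$. Let $H=k+1$, and let $\Pi$ consist of the $A^k$ fixed action sequences for the first $k$ layers.

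*Construction.* Each layer after the first has $m$ states, with $m$ even. Independently in each such layer, choose a uniformly random balanced labeling $b(s)\in\{-1,1\}$. Put $b(s_1)=1/2$. For a sequence $\mathbf a^*$, define
$$P(s'|s,a)=\frac1m\Big(1+\rho\,b(s)\,b(s')\,\mathbf 1\{a=a_h^*\}\Big),\qquad s\in\mathcal S_h,\ s'\in\mathcal S_{h+1}.$$
This kernel is within $\zeta$ of the uniform kernel, which is linear with $\phi\equiv1$.

The cost is $(1-b(s))/2$ in the last layer and zero elsewhere. With $\Delta=\rho^k/2$, a sequence $\mathbf a$ has expected cost $(1-\Delta\mathbf 1\{\mathbf a=\mathbf a^*\})/2$ under every labeling.

*Reduction to a bandit.* Generate each state by drawing its sign, then a uniform index among the $m/2$ states of that sign, and then applying a hidden uniform permutation of the layer. Some layer repeats a state with probability at most $kT^2/m$.

Up to this probability, the interaction can be coupled with an ideal one in which state names are drawn without replacement, independently of the signs. In the ideal interaction the names carry no information. It is thus an $A^k$-armed Bernoulli bandit in which arm $\mathbf a^*$ is better than the others by $\Delta/2$.

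*The bandit bound.* Consider the null bandit whose arms all have mean $1/2$. Some arm $\mathbf a^*$ is played at most $T/A^k$ times in expectation under it. The KL divergence from the null interaction to the one with special arm $\mathbf a^*$ is at most
$$\frac T{A^k}\cdot\frac12\ln\frac1{1-\Delta^2}\le\frac{T\Delta^2}{A^k}\le\frac18.$$
By Pinsker's inequality, the special arm is played at most $T/A^k+T/4\le3T/4$ times in expectation. The ideal regret is therefore at least $\rho^kT/16$.

Take $m$ large enough, depending only on $k$, $\rho$ and $T$. The real regret averaged over labelings is then at least $\rho^kT/17$, so some labeling attains this value.

If $\rho=1$, the theorem follows. Otherwise $A/\rho^2=\rho^{-(2+\kappa_0)}$, and minimality of $k$ gives $\rho^k\ge\rho(2T)^{-1/(2+\kappa_0)}$. Hence
$$\mathrm{Regret}\ge\frac{2\zeta}{17\sqrt2}\,T^{1-1/(2+\kappa_0)}\ge\frac{\zeta}{13}\,T^{1-1/(2+\kappa_0)}.\qquad∎$$
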